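# The Exact Cost of Programmatic Reinforcement Learning by Imitation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many calls to a program synthesizer are needed to find a near-optimal programmatic policy, when the synthesizer can only imitate demonstrations. Existing global guarantees rely on conditions such as convexity or gradient dominance. We assume neither and determine the answer for every finite control task. In the worst case over languages of $K$ programs, the number of calls is $K^{\theta^*+o(1)}$, where $\theta^*<1$ is given by a hypercontractive inequality associated with the task. A simple algorithm attains this exponent: it grows a population of demonstration sets and replicates those that programs imitate well.

The algorithm also applies to arbitrary MDPs, including continuous control with least-squares imitation. If the successful trajectories of the best program are within KL divergence $D$ of a teacher's, about $K^{D/(D+\varepsilon)}$ calls recover an $e^{-\varepsilon}$ fraction of its value. This exponent is optimal.

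The analysis also determines what iteration adds to distillation. Up to an explicit value threshold, one call suffices. Beyond it, the cost is exponential in program length. Iteration always has a smaller exponent than direct search, while distillation from teachers fixed in advance can require $\Omega(K)$ calls.

## 1 Introduction

Programmatic reinforcement learning looks for a policy written as a short program, so that it can be read and verified [1, 2, 3]. Searching over programs directly is expensive. The usual alternative is to train a neural teacher and ask a synthesizer for the program that imitates it best. That program may be far worse than the best one in the language.

Verma, Le, Yue and Chaudhuri [1] proposed to close this *distillation gap* by iteration. Their method, PROPEL, alternates between improving a teacher and projecting it onto the language by imitation. In their experiments it beats one-shot distillation. Their analysis, however, assumes that both the objective and the policy class are convex. A set of short programs is not convex, and the objective rarely is. The question behind their approach therefore remains open: how much does the ability to imitate help in finding the best program?

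This paper answers that question using three ideas. First, a program's value can be written as the $L^1$ norm of an exponentiated imitation score, whereas a single distillation optimizes only its geometric mean. Second, a population of about $K^\theta$ demonstration sets can compete with the $L^\theta$ norm, which lies between the two. Third, when no random score separates good programs from poor ones in these norms, duality produces a language in which poor programs conceal a good one from every learner. The contributions are as follows.

- We give an algorithm with a global guarantee for arbitrary MDPs and arbitrary finite languages (Theorems 4.1 and 4.2). It finds a single program of the original language.
- We determine the optimal exponent for every finite task and every pair of promised and target values (Theorem 4.3). The lower bound covers all adaptive, randomized learners.
- We identify the value that one distillation can guarantee, and show that $K^{o(1)}$ rounds guarantee no more (Theorem 4.4). We also prove that feedback between rounds is necessary to beat direct search (Proposition 4.5).

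## 2 Problem Statement

An episode of a Markov decision process (MDP) is a trajectory $\tau=(x_1,a_1,\dots,x_H,a_H)$ with reward $R(\tau)\in[0,1]$. The value of a policy is $V(\pi)=\mathbb E_\pi R(\tau)$. A *language* $\Pi$ is a list of $K$ programs, each mapping states to actions. Programs of $b$ bits give $K=2^b$. The goal is to find a member of $\Pi$ whose value is close to $\max_{\pi\in\Pi}V(\pi)$.

**The Synthesizer.** A *score* is a function of the form
$$U(\pi)=\sum_{j=1}^{m} w_j(\pi(x_j)),$$
where the $x_j$ are states and each $w_j$ maps actions to $[-\infty,\infty)$. Negative squared error, negative weighted disagreement and log-likelihood on demonstrations are all scores.

A call $\mathrm{Project}(U)$ returns some $\pi\in\Pi$ with $U(\pi)\ge\max_\Pi U-\beta$. The synthesizer is *exact* if $\beta=0$, which we assume unless stated otherwise. This models the supervised fitting step in DAgger [4] and in the methods of [1, 2, 3].

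**Tasks and Scenes.** The exact characterization fixes the control problem and lets the language grow. A *finite task* is an MDP with a finite state set $\mathcal S$ and a set $\mathcal A$ of $A$ actions. A *table* $\omega\in\Omega=\mathcal A^{\mathcal S}$ is a deterministic policy for the task, with value $V(\omega)$.

An *environment* for the task draws a *scene* $c$ from a finite set and then runs the task. Its states are pairs $(c,s)$. The scene affects neither dynamics nor reward, but programs may respond to it. For example, scenes could be different sensor calibrations for the same driving manoeuvre. A program has a table $\pi_c$ in each scene, and $V(\pi)=\mathbb E_cV(\pi_c)$.

**Cost of Learning.** Fix a finite task and levels $\min_\Omega V\le u<v\le\max_\Omega V$. The learner knows the environment and has unlimited computation. In one *operation* it either calls the synthesizer or inspects the program at a chosen index. Both reveal a program's index and its entire behavior.

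Let $Q(K;v,u)$ be the least number of operations with which a randomized learner can output the index of a program of value greater than $u$, with probability at least $2/3$. It must do so for every environment for the task, every exact synthesizer, and every language of $K$ programs that contains one of value at least $v$. Direct search gives $Q\le K$.

## 3 Learning Algorithm

The algorithm is parameterized by a random score $W$. The main example is the log-likelihood of one fresh demonstration. Each member of the population holds an accumulated score $U_i$ and the fit $r_i$ that the synthesizer achieved on it.

> **Algorithm 1: Branching imitation**
>
> **Input:** a sampler for $W$, an exponent $\theta\in(0,1]$, a population size $n$, a number of rounds $T$.
>
> 1. Set $(U_i,r_i)=(0,0)$ for $i=1,\dots,n$.
> 2. Repeat $T$ times:
>    - *Update.* For each $i$, draw an independent copy $W_i$ of $W$ and set $U_i'=U_i+W_i$.
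>    - *Project.* Set $\pi_i=\mathrm{Project}(U_i')$, $\;r_i'=U_i'(\pi_i)$ and $g_i=e^{\theta(r_i'-r_i)}$.
>    - *Resample.* If all $g_i$ vanish, go to step 3. Otherwise draw $n$ new pairs $(U_i,r_i)$ independently from the pairs $(U_j',r_j')$, with probabilities proportional to $g_j$.
> 3. **Return** all programs produced by the synthesizer.

A demonstration set is replicated when its newest demonstration does little damage to the best available fit. The population therefore moves toward behavior that a single program can reproduce. Adding a constant to $W$ does not change the resampling probabilities.

**Practical Considerations.** The $n$ calls in a round can run in parallel, and $T$ will be logarithmic in $K$. The final policy is the returned program of highest value. If the environment is unknown, $O(\epsilon^{-2}\log(nT))$ roll-outs per candidate identify it up to additive error $\epsilon$.

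## 4 Theoretical Analysis

We first analyze Algorithm 1 for an arbitrary random score. We then choose the score in two ways: from a teacher in a general MDP, and optimally for a finite task. Proofs are in Appendix A.

**Preliminaries.** For a nonnegative random variable $X$, write $\|X\|_p=(\mathbb EX^p)^{1/p}$ and $\|X\|_0=\exp(\mathbb E\ln X)$. These quantities are nondecreasing in $p$.

A function on $\Omega$ is *additive* if it has the form $\sum_s w_s(\omega(s))$. A *product function* has the form $F(\omega)=\prod_s f_s(\omega(s))$ with all $f_s\ge0$. The *marginals* of a distribution on $\Omega$ are the laws of the individual entries $\omega(s)$.

### 4.1 Branching Imitation as Norm Maximization

**Theorem 4.1 (Norm guarantee).** *Let the synthesizer have slack $\beta\ge0$, and let $\theta,\delta\in(0,1]$. Suppose $\pi^*\in\Pi$ satisfies*
$$0<\mathbb Ee^{2\theta W(\pi^*)}\le\chi\,\big(\mathbb Ee^{\theta W(\pi^*)}\big)^2<\infty .$$
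*Put $\xi=\theta\delta$ and $\Lambda=(Ke^\beta)^\theta$, and run Algorithm 1 with*
$$T=\Big\lceil\frac2\xi\ln\frac{32\Lambda}{\xi}\Big\rceil,\qquad n=\Big\lceil\frac{1024\,\chi\Lambda T}{\xi}\Big\rceil .$$
*With probability at least $3/4$, some returned program $\hat\pi$ satisfies*
$$\|e^{W(\hat\pi)}\|_1>e^{-\delta}\,\|e^{W(\pi^*)}\|_\theta ,$$
*where both norms are over a fresh draw of $W$.*

The number of calls is $nT=\tilde O(\chi\Lambda\xi^{-3})$, where $\tilde O$ hides logarithmic factors. Inexact synthesis with $\beta=o(\log K)$ does not change the exponent.

### 4.2 A Global Guarantee in General MDPs

Let the state and action spaces be arbitrary. When a program outputs $\pi(x)$, let the executed action have density $p(\cdot\mid\pi(x))$ with respect to a fixed base measure. This covers deterministic execution with finitely many actions, and Gaussian noise around a continuous action. Values refer to this execution.

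Let $h$ be any teacher with action density $p_h$ and $V(h)>0$. Declare an episode *successful* with probability $R(\tau)$, and let $P_\pi^+$ be the law of $\pi$'s trajectory conditioned on success. Draw $\tau\sim P_h^+$ by rejection sampling and set
$$W(\pi)=\sum_{t=1}^H\ln\frac{p(a_t\mid\pi(x_t))}{p_h(a_t\mid x_t)}.\tag{1}$$
For Gaussian noise of variance $\sigma^2$, this is $-\sum_t\|a_t-\pi(x_t)\|^2/(2\sigma^2)$ plus a term independent of $\pi$. Each call is then a least-squares imitation problem, as in [1].

**Theorem 4.2 (Guarantee from a teacher).** *Let $\pi^*\in\Pi$ have positive value. Suppose $X=dP^+_{\pi^*}/dP_h^+$ exists, with $\mathbb E_{P_h^+}X^2\le\chi$ and $\mathrm{KL}(P^+_{\pi^*}\|P_h^+)\le D$ for some $D>0$. Let $\varepsilon>0$ and $\delta\in(0,1]$, and set*
$$\theta=\frac{D}{D+\varepsilon}.$$
*Algorithm 1 with score (1) makes $\tilde O(\chi K^\theta(\theta\delta)^{-3})$ calls. With probability at least $3/4$, it returns a program of value greater than $e^{-\varepsilon-\delta}V(\pi^*)$.*

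The teacher need not belong to the language, and nothing is assumed about the other programs. The horizon and the dimensions enter the number of calls only through $D$ and $\chi$. The factor $\chi$ can be large for a poor teacher, but it involves only $\pi^*$ and $h$. Section 5 shows that the exponent cannot be improved.

### 4.3 The Exact Exponent of a Task

Let $\nu$ and $\rho$ be distributions on tables. We say that $\rho$ *$\theta$-masks* $\nu$ if
$$(\mathbb E_\nu F^\theta)^{1/\theta}\le\mathbb E_\rho F\qquad\text{for every product function }F.\tag{2}$$
Here $\nu$ describes the behavior of a good program across scenes, and $\rho$ describes that of poor programs. Inequality (2) limits how far any imitation score can favor the good program. When $\rho$ is a product distribution, it is a hypercontractive inequality of the usual kind.

The *search exponent* of the task is
$$\theta^*(v,u)=\sup\big\{\theta\in(0,1]:\ \rho\ \theta\text{-masks }\nu\text{ for some }\nu,\rho\text{ with }\mathbb E_\nu V\ge v,\ \mathbb E_\rho V\le u\big\},$$
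with $\sup\emptyset=0$. This definition involves neither scenes nor languages.

**Theorem 4.3 (Exact cost of learning).** *For every finite task and all levels $u<v$, as $K\to\infty$,*
$$Q(K;v,u)=K^{\theta^*(v,u)+o(1)}.$$
*For each $\theta\in(\theta^*,1]$, Algorithm 1 with a suitable score succeeds with $O(K^\theta\log^2K)$ calls, regardless of the number of scenes. Moreover,*
$$\theta^*(v,u)\le\frac{\ln(A^H/v)}{\ln(A^H/u)}<1,\tag{3}$$
*where the ratio is read as $0$ if $u=0$.*

Imitation therefore gives a polynomial speedup over direct search on every finite task. No other use of the synthesizer has a better exponent than Algorithm 1.

### 4.4 Closing the Distillation Gap

Define the *distillation threshold*
$$u_0(v)=\min\{\mathbb E_\rho V:\ \rho\text{ has the same marginals as some }\nu\text{ with }\mathbb E_\nu V\ge v\}.$$

**Theorem 4.4 (One call or exponentially many).** *If $u<u_0(v)$, one call to the synthesizer always suffices. If $u_0(v)<u<v$, then $\theta^*(v,u)>0$, so languages of $b$-bit programs require $2^{\Omega(b)}$ operations.*

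In the worst case over languages, polynomially many rounds of any imitation-projection scheme thus guarantee no more than one well-chosen distillation. Iteration pays off beyond the threshold, where it lowers the exponent. The next result shows that this gain requires feedback.

**Proposition 4.5 (Feedback is necessary).** *Suppose $V$ is not additive. There are levels $u<v$ at which, for large $K$, every learner that chooses all its scores before seeing any program needs at least $K/4$ operations.*

## 5 Worked Examples

In the tasks below the state is the time step, so a table is an action sequence. The calculations are in Appendix B.

**Coordinated Sequences.** Let $\mathcal C\subset\mathcal A^H$ have $A^k$ elements, where $1\le k<H$. Suppose any $k$ coordinates of a uniform element of $\mathcal C$ are independent and uniform. The reward is $1$ on $\mathcal C$ and $0$ elsewhere. Examples include the constant sequences ($k=1$), the sequences summing to zero modulo $A$ ($k=H-1$), and Reed–Solomon codes (any $k$, for a prime power $A\ge H$). Then
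$$\theta^*(1,A^{k-H})=k/H.\tag{4}$$

With the uniform teacher, a perfect program has $D=k\ln A$. The target value corresponds to $\varepsilon+\delta=(H-k)\ln A$. As $\delta\to0$, the exponent in Theorem 4.2 tends to $k/H$. That theorem is therefore sharp at every rational exponent in $(0,1)$.

**Dependence on the Horizon.** Let $H,A\ge2$ and $0<\varepsilon\le1/2$. Let $\bar\theta$ be the supremum of $\theta^*(1,1-\varepsilon)$ over tasks with horizon $H$ and $A$ actions. Then
$$\frac{\varepsilon}{H\ln A+1}\le1-\bar\theta\le\frac{2\varepsilon}{H-1}.\tag{5}$$
For a fixed action set, the worst-case cost is $K^{1-\Theta(\varepsilon/H)}$.

**Agreement.** Let $H=2$ and $\mathcal A=\{-1,1\}$, and reward the event $a_1=a_2$. For $1/2<v\le1$,
$$\theta^*(v,1/2)=\frac1{2v}.\tag{6}$$
This task already separates the three approaches. At levels $v=1$ and $u=0.51$, direct search and distillation from teachers fixed in advance both need $\Omega(K)$ operations. Algorithm 1 needs $O(K^{0.51})$.

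## 6 Related Work

**Programmatic and Agnostic Policy Learning.** The synthesizer model and the question come from [1], which builds on the distillation methods of [2, 3]. Conservative policy iteration [5] also uses a supervised learning oracle. Its global guarantees need completeness and coverage, which Sherman, Koren and Mansour [6] weaken to variational gradient dominance. Work on arbitrary policy classes [7, 8] studies the number of episodes rather than the cost of searching the class. We know of no earlier general guarantee with an exponent below that of enumeration, nor of a task-by-task determination of the exponent.

**Policy Search as Inference.** Maximizing the mean of (1) is one step of reward-weighted regression [9, 10]. The $L^\theta$ norm of a likelihood ratio is the Rényi variational bound [11]. Resampling and its unbiasedness identity are standard in sequential Monte Carlo [12] and "go with the winners" algorithms [13]. Particle methods that replicate latent variables have been used for maximum likelihood [14]. Our union bound raised to a fractional power is Gallager's device [15]. What is new in Theorem 4.1 is that weighting by the synthesizer's fit gives a global guarantee with about $K^\theta$ particles.

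**Optimization Oracles.** Lee, Onn and Weismantel [16] and Bruggmann and Zenklusen [17] prove lower bounds for particular nonlinear objectives by hiding feasible points from a linear optimization oracle. We use the same strategy, together with the link between random polytopes and large deviations found by Dyer, Füredi and McDiarmid [18]. Hazan and Koren [19] show that an optimization oracle gives exactly a quadratic speedup for a different problem, prediction with expert advice.

**Similarity Search.** Ratios of logarithms such as (3) are familiar from locality-sensitive hashing [20]. That literature has also developed branching filters [21] and matched them with hypercontractive lower bounds [22]. These are the closest technical analogues of our results. There, the algorithm preprocesses the whole data set. Here, it sees one program per operation.

## 7 Conclusion and Future Work

With access to a language only through imitation and inspection, finding a good program costs $K^{\theta^*+o(1)}$ operations. The exponent is zero below the distillation threshold, positive above it, and always less than one.

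The lower bounds concern the worst language of a given size and require the output to belong to that language. They leave room for faster methods that exploit a particular grammar. Our construction of the optimal score also uses full knowledge of the task. Training a teacher to approach that score from interaction is a natural next problem.

## Appendix A: Theoretical Analysis

### A.1 Preliminaries

We use three immediate properties of masking.

- By continuity, it suffices to check (2) for strictly positive $F$.
- The indicator of a table is a product function, so masking implies $\operatorname{supp}\nu\subseteq\operatorname{supp}\rho$.
- Masking is equivalent to
$$\varphi_F(\nu,\rho):=\mathbb E_\nu F^\theta-1-\theta(\mathbb E_\rho F-1)\le0\quad\text{for all positive product functions }F.\tag{7}$$
One direction uses $z^\theta\le1+\theta(z-1)$. For the other, rescale $F$ so that $\mathbb E_\rho F=1$.

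**Lemma A.1 (Power means).** *Let $\nu$ have finite support, and take norms under $\nu$.*

1. *If $0<p<q\le1$, then for all sufficiently small $\eta>0$ and all $F\ge0$, $\;\|F\|_q\ge(1-\eta)\|F\|_p+\eta\|F\|_1$.*
2. *For every $\eta\in(0,1)$ there is $q\in(0,1]$ such that for all $F\ge0$, $\;\|F\|_q\le(1-\eta)\|F\|_0+\eta\|F\|_1$.*

*Proof.* Restrict $F$ to the support of $\nu$ and normalize $\|F\|_1=1$. These functions form a compact set. For $0\le p<q\le1$ and nonconstant $F$, put
$$J_{p,q}(F)=\frac{\|F\|_q-\|F\|_p}{1-\|F\|_p}>0.$$
As $F\to1$, Taylor expansion gives $\|F\|_p=1-(\frac{1-p}2+o(1))\operatorname{Var}F$. Hence $J_{p,q}$ extends continuously to $F=1$ with value $(q-p)/(1-p)$. Its minimum is positive, which proves part 1.

As $q\downarrow0$, the continuous functions $J_{0,q}$ decrease pointwise to zero. Dini's theorem makes the convergence uniform, which proves part 2. ∎

**Lemma A.2 (Strict slack).** *If $0<\theta<\theta^*(v,u)$, there are $\nu,\rho$ such that $\rho$ $\theta$-masks $\nu$, $\mathbb E_\nu V\ge v$ and $\mathbb E_\rho V<u$.*

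*Proof.* Choose $q>\theta$ and a pair in which $\rho'$ $q$-masks $\nu$, with $\mathbb E_\nu V\ge v$ and $\mathbb E_{\rho'}V\le u$. The supports are nested, so $\rho=(\rho'-\eta\nu)/(1-\eta)$ is a distribution for small $\eta>0$. Its mean value is at most $(u-\eta v)/(1-\eta)<u$. For small $\eta$, Lemma A.1 gives
$$\mathbb E_\rho F\ge\frac{\|F\|_q-\eta\|F\|_1}{1-\eta}\ge\|F\|_\theta$$
for every product function $F$. ∎

### A.2 The Norm Guarantee: Proof of Theorem 4.1

Add a constant to $W$ so that $m:=\mathbb Ee^{\theta W(\pi^*)}=e^\xi$. Call a program *poor* if $\mathbb Ee^{W(\pi)}\le1$, and let $B$ be the set of poor programs. We must show that some returned program lies outside $B$. We may assume $B\ne\emptyset$.

Let $Z_0=1$, and let $Z_{t+1}=Z_t\cdot\frac1n\sum_ig_i$, using the weights of round $t+1$. For a nonnegative function $f$ of scores, define
$$\Gamma_t(f)=\frac{Z_t}n\sum_ie^{-\theta r_i}f(U_i),\qquad\tilde\Gamma_{t+1}(f)=\frac{Z_t}n\sum_ie^{-\theta r_i}f(U_i+W_i).$$
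Here $(U_i,r_i)$ is the population after round $t$, and the $W_i$ are the draws of round $t+1$. If the algorithm stops early, all later quantities are zero.

Condition on everything before the resampling in round $t+1$. The mean of $\Gamma_{t+1}(f)$ is then
$$Z_{t+1}\sum_{i:g_i>0}\frac{g_i}{\sum_jg_j}\,e^{-\theta r_i'}f(U_i')=\frac{Z_t}n\sum_{i:g_i>0}e^{-\theta r_i}f(U_i')\le\tilde\Gamma_{t+1}(f).\tag{8}$$
Also, $\mathbb E\tilde\Gamma_{t+1}(f)=\mathbb E\Gamma_t(\bar f)$, where $\bar f(U)=\mathbb Ef(U+W)$. By induction,
$$\mathbb E\Gamma_t(f)\le\mathbb Ef(\Sigma_t),\tag{9}$$
where $\Sigma_t$ is a sum of $t$ independent copies of $W$. Put $G=8TK^\theta$.

*Poor programs keep $Z_t$ small.* Take $f_B(U)=\max_{\pi\in B}e^{\theta U(\pi)}$. By (9) and Jensen's inequality,
$$\mathbb E\Gamma_t(f_B)\le\Big(\sum_{\pi\in B}\mathbb Ee^{\Sigma_t(\pi)}\Big)^\theta\le K^\theta .$$
If every returned program is poor, then $e^{\theta r_i}\le f_B(U_i)$ for all $i$, so $Z_t\le\Gamma_t(f_B)$. Markov's inequality and a union bound give
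$$\Pr\big[\text{all returned programs are poor and }\max_{t\le T}Z_t>G\big]\le1/8.\tag{10}$$

*The program $\pi^*$ makes $Z_t$ large.* Take $f_*(U)=e^{\theta U(\pi^*)}$, and write $Y_t=\Gamma_t(f_*)$ and $\tilde Y_t=\tilde\Gamma_t(f_*)$. The synthesizer's guarantee implies that every term $y_i=e^{-\theta r_i}f_*(U_i)$ lies in $[0,b]$, where $b=e^{\theta\beta}$. It also implies $f_*(U_i')=0$ whenever $g_i=0$, so (8) is an equality for $f_*$. Consequently
$$Y_0=1,\quad\tilde Y_1/m,\quad Y_1/m,\quad\tilde Y_2/m^2,\quad Y_2/m^2,\ \dots$$
is a nonnegative martingale.

Both the update and the resampling average $n$ conditionally independent terms. Using $y_i^2\le by_i$, their conditional variances satisfy
$$\operatorname{Var}(\tilde Y_{t+1}\mid\text{past})\le\frac{\chi m^2bZ_tY_t}n,\qquad\operatorname{Var}(Y_{t+1}\mid\text{past})\le\frac{bZ_{t+1}\tilde Y_{t+1}}n .$$
Stop the martingale as soon as some $Z_t$ exceeds $G$. Note that $Z_{t+1}$ is known before the resampling in round $t+1$. Since $\mathbb EY_t=\mathbb E\tilde Y_t=m^t$ and $\chi\ge1$, the stopped martingale has variance at most
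$$\frac{bG}n\sum_{t\ge0}\big(\chi m^{-t}+m^{-t-1}\big)\le\frac{4\chi bG}{n\xi}=\frac{32\chi\Lambda T}{n\xi}\le\frac1{32}.$$
Here we used $(1-e^{-\xi})^{-1}\le2/\xi$. By Chebyshev's inequality, its final value is below $1/2$ with probability at most $1/8$.

The choice of $T$ gives
$$m^T=e^{\xi T/2}e^{\xi T/2}>\frac{\xi T}2\cdot\frac{32\Lambda}\xi=2bG .$$
If $\max_{t\le T}Z_t\le G$, the martingale is never stopped and ends at $Y_T/m^T\le bG/m^T<1/2$. Thus $\Pr[\max_{t\le T}Z_t\le G]\le1/8$. Together with (10), this shows that all returned programs are poor with probability at most $1/4$. ∎

### A.3 General MDPs: Proof of Theorem 4.2

The transition probabilities cancel in the likelihood ratio of two policies. Hence every program satisfies
$$\mathbb Ee^{W(\pi)}=\frac{\mathbb E_h[R(\tau)e^{W(\pi)}]}{V(h)}\le\frac{V(\pi)}{V(h)}.$$
The inequality accounts for trajectories that the teacher never produces.

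For the comparator, $e^{W(\pi^*)}=X\,V(\pi^*)/V(h)$. By Jensen's inequality,
$$\mathbb EX^\theta=\mathbb E_{P^+_{\pi^*}}X^{\theta-1}\ge e^{-(1-\theta)D}=e^{-\theta\varepsilon}.$$

The function $\psi(q)=\ln\mathbb EX^q$ is convex on $(0,2]$, so $\psi(2q)-2\psi(q)$ is nondecreasing on $(0,1]$. Since $\psi(1)=0$, this gives $\mathbb EX^{2\theta}/(\mathbb EX^\theta)^2\le\mathbb EX^2\le\chi$. Theorem 4.1 therefore applies and yields
$$V(\hat\pi)\ge V(h)\,\|e^{W(\hat\pi)}\|_1>e^{-\delta}V(\pi^*)\|X\|_\theta\ge e^{-\delta-\varepsilon}V(\pi^*).\qquad∎$$

### A.4 The Optimal Score: Upper Bound in Theorem 4.3

*Proof of (3).* Play uniformly random actions in the task, and declare success with probability $R(\tau)$. Let $F(\omega)=1$ if the episode succeeds and $\omega$ agrees with all its actions, and let $F(\omega)=0$ otherwise. This is a random product function with $F^\theta=F$ and $\mathbb E_FF(\omega)=A^{-H}V(\omega)$. For any pair in the definition of $\theta^*$, (2) and Jensen's inequality give
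$$vA^{-H}\le\mathbb E_F\mathbb E_\nu F^\theta\le\mathbb E_F(\mathbb E_\rho F)^\theta\le(uA^{-H})^\theta .$$
This rearranges to (3).

*Construction of the score.* Fix $\theta\in(\theta^*,1]$. The sets
$$\mathcal G=\{\nu:\mathbb E_\nu V\ge v\},\qquad\mathcal B=\{\rho:\mathbb E_\rho V\le u\}$$
are nonempty, compact and convex. By (7), each pair in $\mathcal G\times\mathcal B$ has a positive product function $F$ with $\varphi_F(\nu,\rho)>0$. By compactness, finitely many such functions suffice for all pairs.

Each $\varphi_F$ is affine in $(\nu,\rho)$. The minimax theorem therefore gives a distribution $P$ on these finitely many functions and a number $\kappa>0$ such that
$$\mathbb E_{F\sim P}\,\varphi_F(\nu,\rho)\ge\kappa\qquad\text{on }\mathcal G\times\mathcal B .$$
Let $z=\max_{\rho\in\mathcal B}\mathbb E_P\mathbb E_\rho F>0$. For every $\nu\in\mathcal G$,
$$\mathbb E_P\mathbb E_\nu F^\theta\ge1+\theta(z-1)+\kappa\ge z^\theta+\kappa\ge(e^\delta z)^\theta,$$
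for some $\delta\in(0,1]$ that depends only on the task, the levels and $\theta$.

Draw a scene $c$ from the environment and an independent $F\sim P$, and set $W(\pi)=\ln F(\pi_c)$. This is a score because $F$ is a product function.

If $V(\pi)\le u$, the law of $\pi_c$ lies in $\mathcal B$, so $\|e^{W(\pi)}\|_1\le z$. If $V(\pi^*)\ge v$, the law of $\pi^*_c$ lies in $\mathcal G$, so $\|e^{W(\pi^*)}\|_\theta\ge e^\delta z$. Finally, $|W|$ is bounded independently of the environment and the language, so $\chi$ is a constant. By Theorem 4.1, $O(K^\theta\log^2K)$ calls return a program of value greater than $u$ with probability at least $3/4$. ∎

### A.5 Concealing a Program: Lower Bound in Theorem 4.3

Use $N$ equally likely scenes. A program's behavior is then a point of $\Omega^N$, and a score is a sum $U(\pi)=\sum_cU_c(\pi_c)$ of additive functions.

We may assume that scores are finite. Indeed, the synthesizer can replace each $-\infty$ by a sufficiently negative number, and every maximizer of the new score also maximizes the original one.

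**Lemma A.3 (Tail comparison).** *Suppose $\rho$ $\theta$-masks $\nu$. There is a constant $C$, depending only on $\rho$, such that for all $N$, all scores $U$ and all real $t$,*
$$\nu^N(U\ge t)\le\big(e^{CN^{3/4}}\rho^N(U\ge t)\big)^\theta .$$

*Proof.* Let $\alpha$ be the smallest positive atom of $\rho$, and let $M$ be the maximum of $U$ on the support of $\rho^N$. If $t>M$, both sides vanish because the supports are nested. Otherwise we may lower $t$ slightly without changing the event, so assume $t<M$.

For $\lambda\ge0$, let $\rho_\lambda$ have density proportional to $e^{\lambda U}$ with respect to $\rho^N$. It is a product measure over scenes. Take $\lambda=0$ if $\mathbb E_{\rho^N}U\ge t$, and otherwise choose $\lambda$ so that $\mathbb E_{\rho_\lambda}U=t$. Put $L=\ln(d\rho_\lambda/d\rho^N)$. In both cases,
$$I:=\mathbb E_{\rho_\lambda}L=-\ln\mathbb E_{\rho^N}e^{\lambda(U-t)}.$$
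Applying (2) to $e^{\lambda U_c}$ in each scene gives
$$\nu^N(U\ge t)\le\mathbb E_{\nu^N}e^{\theta\lambda(U-t)}\le e^{-\theta I}.\tag{11}$$

We next show that $\rho_\lambda(U\ge t)\ge\alpha/N$. Under $\rho_\lambda$, the deficits $\Delta_c=\max_{\operatorname{supp}\rho}U_c-U_c$ are independent and nonnegative. Each vanishes with probability at least $\alpha$, because tilting cannot decrease the mass of a maximizer.

Let $\mu=\sum_c\mathbb E\Delta_c$. The claim is immediate if $\mu=0$. Otherwise pick $c_0$ with $\mathbb E\Delta_{c_0}\ge\mu/N$. By Markov's inequality, $\sum_{c\ne c_0}\Delta_c\le\mu$ with probability at least $1/N$. If also $\Delta_{c_0}=0$, then $U\ge\mathbb E_{\rho_\lambda}U\ge t$. This proves the claim.

Finally, $L$ is a sum of $N$ independent terms under $\rho_\lambda$. Their fourth moments are at most $\sup_{0<x\le1/\alpha}x|\ln x|^4$. Thus $\mathbb E_{\rho_\lambda}(L-I)^4=O(N^2)$, and there is a constant $C'$ such that
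$$\rho_\lambda(L>I+C'N^{3/4})\le\frac{\alpha}{2N}.$$
Changing measure back gives
$$\rho^N(U\ge t)=\mathbb E_{\rho_\lambda}\big[e^{-L}\mathbf 1\{U\ge t\}\big]\ge\frac\alpha{2N}\,e^{-I-C'N^{3/4}}.$$
Combining this with (11) proves the lemma. ∎

Now let *decoys* $d_1,\dots,d_K$ and a program $\pi^*$ have any joint distribution. Form a language by replacing $d_j$ with $\pi^*$ at an independent, uniformly random index $j$. The synthesizer returns the first best decoy in the language, unless $\pi^*$ scores strictly higher.

The *reference run* is the learner's run on the unmodified list of decoys, with the same random coins, cut off after its budget of $Q$ operations.

**Lemma A.4 (Planting).** *The learner outputs $j$ with probability at most*
$$\frac{Q+1}K+\Pr\big[U(\pi^*)>\max_iU(d_i)\text{ for some score }U\text{ of the reference run}\big].$$

*Proof.* The reference run inspects, receives or outputs at most $Q+1$ indices, and these are independent of $j$. Suppose $j$ is not among them and the displayed event fails. By induction, every operation has the same answer in both runs. The outputs then agree, so the output is not $j$. ∎

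*Proof of the lower bound.* If $\theta^*=0$, the trivial bound $Q\ge1$ suffices. Otherwise fix $0<\theta<\theta^*$ and take $\nu,\rho$ from Lemma A.2. By Hoeffding's inequality there is a constant $C_1$ such that $N=\lceil C_1\ln K\rceil$ gives $\rho^N(V>u)\le K^{-2}$.

Every set $\{U\ge t\}\subseteq\Omega^N$ is cut out by a halfspace in dimension $N|\mathcal S|A$. By Sauer's lemma, there are at most $e^{C_2N^2}$ such sets, for a constant $C_2$.

Draw $K$ decoys independently from $\rho^N$. A fixed set of measure at least $2C_2N^2/K$ is missed with probability at most $e^{-2C_2N^2}$. By a union bound, for large $K$ we can fix decoys with two properties:

- Every decoy has value at most $u$.
- Every set $\{U\ge t\}$ of $\rho^N$-measure at least $2C_2N^2/K$ contains a decoy.

For any score $U$, the set $\{U>\max_iU(d_i)\}$ has this form and contains no decoy. By Lemma A.3, its $\nu^N$-measure is at most
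$$\zeta=\big(2C_2N^2e^{CN^{3/4}}/K\big)^\theta=K^{-\theta+o(1)}.$$

Draw $\pi^*$ from $\nu^N$ conditioned on $V(\pi^*)\ge v$. Since $\mathbb E_\nu V\ge v$, this event has probability at least $1/3$ for large $N$. This follows from the central limit theorem, or is trivial if $V$ is constant under $\nu$.

The planted language contains a program of value at least $v$, and $j$ is the only correct output. The reference run is independent of $\pi^*$. Lemma A.4 therefore gives
$$\frac23\le\frac{Q+1}K+3Q\zeta .$$
Hence $Q\ge K^{\theta-o(1)}$. Letting $\theta\uparrow\theta^*$ completes the proof of Theorem 4.3. ∎

### A.6 The Distillation Threshold: Proof of Theorem 4.4

Suppose $u<u_0(v)$. The marginal vectors of $\mathcal G$ and of $\mathcal B$ form disjoint compact convex sets. Strict separation gives an additive function $w$ with
$$\min_{\nu\in\mathcal G}\mathbb E_\nu w>\max_{\rho\in\mathcal B}\mathbb E_\rho w .$$
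Under the score $U(\pi)=\mathbb E_cw(\pi_c)$, every program of value at least $v$ beats every program of value at most $u$. One call therefore suffices.

Suppose $u_0(v)<u<v$. Choose $\nu\in\mathcal G$ and $\rho$ with equal marginals and $\mathbb E_\rho V<u$. For small $\eta>0$, the mixture $\rho'=(1-\eta)\rho+\eta\nu$ lies in $\mathcal B$.

Let $F$ be a positive product function, and take norms under $\nu$. Since $\ln F$ is additive, Jensen's inequality gives $\mathbb E_\rho F\ge\exp(\mathbb E_\rho\ln F)=\|F\|_0$. With $q>0$ from part 2 of Lemma A.1,
$$\mathbb E_{\rho'}F\ge(1-\eta)\|F\|_0+\eta\|F\|_1\ge\|F\|_q .$$
Thus $\rho'$ $q$-masks $\nu$, and $\theta^*\ge q>0$. ∎

### A.7 The Need for Feedback: Proof of Proposition 4.5

Consider exchanging the entries of two tables $\omega,\omega'$ at a single state $s$. If this never changed $V(\omega)+V(\omega')$, the effect of changing one entry would not depend on the other entries, and $V$ would be additive. So some exchange changes the sum. Reversing it if necessary, we obtain an exchange that strictly lowers the sum.

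Independently in each scene, let $\pi^*$ use $\omega$ or $\omega'$ with equal probability. Each decoy copies $\pi^*$ except at $s$, where it makes a fresh fair choice between $\omega(s)$ and $\omega'(s)$ in every scene.

The mean value $v_1$ of $\pi^*$ exceeds the mean value $u_1$ of a decoy. Fix $u_1<u<v<v_1$. If $V(\omega)=V(\omega')$, we may also take $v=v_1$. With enough scenes, there is probability at least $0.99$ that $V(\pi^*)\ge v$ and all decoys have value at most $u$.

For a fixed score, the contribution of states other than $s$ is the same for all $K+1$ programs. Their entries at $s$ are independent and identically distributed. By symmetry, $\pi^*$ is strictly best with probability at most $1/(K+1)$. The learner's scores are independent of the programs, so Lemma A.4 gives
$$0.99\cdot\frac23\le\frac{Q+1}K+\frac Q{K+1}.$$
Hence $Q\ge K/4$ for large $K$. ∎

## Appendix B: Details of the Examples

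**Coordinated Sequences.** Let $\nu$ be uniform on $\mathcal C$ and $\rho$ uniform on $\mathcal A^H$. Their mean values are $1$ and $A^{k-H}$. Let $I_1,\dots,I_H$ be the cyclic intervals of $k$ time steps, so that each step lies in $k$ of them. For $F=\prod_tf_t$, Hölder's inequality and $k$-wise independence give
$$\mathbb E_\nu F^{k/H}=\mathbb E_\nu\prod_{j=1}^H\Big(\prod_{t\in I_j}f_t\Big)^{1/H}\le\prod_{j=1}^H\Big(\prod_{t\in I_j}\mathbb E_\rho f_t\Big)^{1/H}=(\mathbb E_\rho F)^{k/H}.$$
Thus $\theta^*(1,A^{k-H})\ge k/H$.

For the converse, repeat the proof of (3) with $F$ the indicator of a uniformly random element of $\mathcal C$. This gives
$$\theta^*(v,u)\le\frac{\ln(A^k/v)}{\ln(A^k/u)},\tag{12}$$
which equals $k/H$ at the stated levels. This proves (4).

**Dependence on the Horizon.** The left inequality in (5) follows from (3) and $-\ln(1-\varepsilon)\ge\varepsilon$.

For the right inequality, use the sequences summing to zero, with $\nu$ and $\rho$ as above. Put $\theta_0=1-1/H$ and $\eta=2\varepsilon$. The mixture $\rho'=(1-\eta)\nu+\eta\rho$ has mean value at most $1-\varepsilon$. Define $\theta$ by
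$$\frac1\theta=1-\eta+\frac\eta{\theta_0}=1+\frac{2\varepsilon}{H-1}.$$
Take norms under $\nu$. By Hölder's inequality and the arithmetic–geometric mean inequality,
$$\|F\|_\theta\le\|F\|_1^{1-\eta}\|F\|_{\theta_0}^\eta\le(1-\eta)\mathbb E_\nu F+\eta\,\mathbb E_\rho F=\mathbb E_{\rho'}F .$$
Hence $1-\bar\theta\le1-\theta\le2\varepsilon/(H-1)$.

**Agreement.** The two-function hypercontractivity theorem [23, Chapter 10] states that uniform signs $a_1,a_2$ with correlation $r\in[0,1]$ satisfy
$$\mathbb E\,f(a_1)g(a_2)\le\|f\|_{1+r}\|g\|_{1+r}.$$
Take $r=2v-1$ and $\theta=1/(1+r)$, and apply this to $f=f_1^\theta$ and $g=f_2^\theta$. It says that the uniform distribution, of mean value $1/2$, $\theta$-masks the correlated distribution, of mean value $v$. So $\theta^*(v,1/2)\ge1/(2v)$.

Conversely, for any pair in the definition of $\theta^*$, average (7) over the two functions $F=e^{\pm\lambda(a_1+a_2)}$. This gives
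$$v\,(\cosh2\theta\lambda-1)\le\theta u\,(\cosh2\lambda-1).$$
Letting $\lambda\to0$ yields $\theta\le u/v$, which proves (6).

At $v=1$ and $u=0.51$, inequality (12) gives $\theta^*\le\ln2/\ln(2/0.51)<0.51$. The $\Omega(K)$ bound is the construction of Appendix A.7 with $\omega=(1,1)$ and $\omega'=(-1,-1)$. ∎
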